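# Minimax Optimal Kernel Ordinal Regression via Recalibrated Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel ordinal regression (OR) learns one regularized function together with $r$ unregularized thresholds. For the doubly stochastic solver DSGOR, an $O(1/t)$ bound on the squared error of the decision functions has been stated under a strong convexity assumption that the thresholds do not satisfy. We remove this assumption and determine the best possible bound for the logistic loss. With $t$ examples, regularization parameter $\nu$, squared features bounded by $\kappa\ge\nu$, and $r\ge2$, the minimax squared error is of order
$$\log^2\left(1+e^{\sqrt{w(1-\pi)(1-1/r)\kappa/\nu}}\sqrt{\min\{1,r\nu/\kappa\}/t}\right).$$
Here $w=0.2784\ldots$, the number $\pi\le1/3$ is a lower bound on the probabilities of the two extreme ranks, and the implied constants depend only on $\pi$. The rate is attained by RDSGOR, a one-pass algorithm that draws one random feature per iteration. The optimal coefficient of $1/t$ is thus exponential in $\sqrt{\kappa/\nu}$ for three or more ranks, whereas we show that it is polynomial for two. We also give guarantees for general convex Lipschitz losses that hold for all thresholds simultaneously and do not depend on $r$.

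**Index Terms**—Doubly stochastic gradients (DSGs), kernel learning, minimax rates, ordinal regression (OR), random features.

## I. INTRODUCTION

Ordinal regression (OR) predicts labels that lie on an ordered scale, such as product ratings or stages of a disease. A threshold model for $r+1$ ranks consists of a predecision function $f$ and thresholds $b_1,\dots,b_r$. Its $j$th decision function $F_j=f+b_j$ indicates whether the rank exceeds $j$. In kernel OR, $f$ is penalized by its norm in a reproducing kernel Hilbert space (RKHS), and the thresholds are left free.

On large data sets, the doubly stochastic gradient (DSG) method [2] avoids the kernel matrix by sampling both examples and random features. Gu et al. [1] adapted it to OR. Their main theorem [1, Theorem 2] states that the resulting algorithm, DSGOR, estimates each optimal value $F_j^*(x)$ with mean squared error $O(1/t)$, with a coefficient polynomial in $1/\nu$. It assumes a strongly convex objective and a loss with a bounded, Lipschitz derivative. Among the losses listed in [1], only the logistic loss has such a derivative. Two difficulties remain.

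1) *Missing Curvature:* The objective is Lipschitz in the thresholds, so it is not strongly convex on the whole space. Its local curvature is unknown and can be very small.

2) *Coupled Thresholds:* All subproblems share $f$. Some of them can force $f$ to be steep and thereby leave another threshold inside a wide gap between the scores. We will see that this makes OR much harder than binary classification.

We address both with recalibrated DSGOR (RDSGOR). Our contributions are as follows.

1) For the logistic loss, we prove an $O(1/t)$ bound on the decision functions with no curvature assumption (Theorem 2).

2) We prove a matching lower bound for all algorithms (Theorem 3). The two bounds agree up to constants for all $t\ge1$, $r\ge2$, and $\nu\le\kappa$.

3) For convex Lipschitz losses, we bound all moments of the error of $f$ and locate all thresholds at once (Theorem 1). Under a local version of the curvature assumed in [1], the leading coefficient improves from order $\nu^{-4}$ to order $\nu^{-3}$ (Corollary 1).

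## II. RELATED WORKS

This section reviews the closest results and the ideas that we borrow.

### A. Kernel Approximation

Random features are due to Rahimi and Recht [3]. Dai et al. [2] combined them with functional stochastic gradients and obtained an $O(1/t)$ pointwise rate without thresholds. Lin and Rosasco [4] analyzed generalization for the squared loss. From [2] we take the regeneration of features from seeds and the comparison with an auxiliary RKHS iterate.

### B. Ordinal Regression

Threshold models include the proportional odds model [5], support vector OR [6], and the reduction framework [7]. Their consistency is studied in [8]. Shi et al. [9] fit thresholds after learning a ranking function. We also fit thresholds separately, but we feed them back into training.

### C. Stochastic Optimization

The analyses of stochastic support vector machine solvers in [10] and [11] lose the fast rate when an unregularized bias is added. Our algorithm uses doubling stages, as in [12], and a recentered quadratic penalty, as in [13] and [14]. We describe threshold errors through the flat sets of Zhu et al. [15].

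For the logistic loss, we use the self-concordance property emphasized by Bach [16]. Hazan et al. [17] showed that a fast excess risk rate for proper, norm-constrained logistic regression requires a constant exponential in the norm bound. Our lower bound concerns the penalized solution and has a different cause: it disappears when there are only two ranks.

## III. PRELIMINARIES

### A. Random Feature Approximation

Let $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$. From $m$ independent features we form the unbiased estimate
$$\hat k(x,x')=\frac1m\sum_{\ell=1}^m\phi_{\omega_\ell}(x)\phi_{\omega_\ell}(x').$$
The setting of [1] is $m=1$. We write $m=\infty$ when $\hat k=k$.

### B. Doubly Stochastic Gradient

Let $l(u,y)$ be convex in $u$, with right derivative $l'$ and subdifferential $\partial l$. Then $l'(f(x),y)k(x,\cdot)$ is a subgradient of $f\mapsto l(f(x),y)$. A DSG replaces $k$ by a freshly sampled $\hat k$.

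### C. Reduction Framework

Examples $(x,y)$ are drawn independently from a distribution $P$ on $\mathcal X\times\{1,\dots,r+1\}$. Put $y_j=1$ if $y>j$ and $y_j=-1$ otherwise. As in [1], the objective is
$$R(f,b)=\frac1r\sum_{j=1}^r\mathbb E\,l(f(x)+b_j,y_j)+\frac\nu2\|f\|_{\mathcal H}^2.\tag{1}$$
Under the assumptions of Section V, $R$ is convex, continuous, and coercive. We fix a minimizer $(f^*,b^*)$ and put $F_j^*=f^*+b_j^*$. The function $f^*$ is unique, and for the logistic loss so is $b^*$.

For $\alpha\in\mathbb R^r$, write $\bar\alpha=r^{-1}\sum_j\alpha_j$. The subgradients of an integral functional with a convex Lipschitz integrand are the measurable selections of pointwise subgradients [18]. Hence optimality is equivalent to the existence of $\alpha_j^*(x,y)\in\partial l(F_j^*(x),y_j)$ with
$$\mathbb E\alpha_j^*=0\quad(1\le j\le r),\qquad \nu f^*+\mathbb E[\bar\alpha^*k(x,\cdot)]=0.\tag{2}$$
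Finally, let $\Phi_j(b)=\mathbb E\,l(f^*(x)+b,y_j)$, with right derivative $G_j$. Its flat set at level $\delta$ is
$$I_j(\delta)=\{b\in\mathbb R:\partial\Phi_j(b)\cap[-\delta,\delta]\ne\emptyset\}.$$

## IV. RECALIBRATED DOUBLY STOCHASTIC GRADIENT DESCENT FOR KERNEL ORDINAL REGRESSION

### A. Reparameterization

Given an anchor $a\in\mathbb R^r$, we temporarily add $\frac{\nu}{8\kappa r}\|b-a\|_2^2$ to (1), where $\kappa$ bounds the squared features. On $\mathcal H\times\mathbb R^r$ we use the Hilbert norm
$$\|(g,c)\|^2=\kappa\|g\|_{\mathcal H}^2+\frac1{4r}\sum_jc_j^2.\tag{3}$$
Start from $f_0=0$ and $b^0=a$. Given the example $(x^i,y^i)$, let $\alpha_j^i=l'(f_{i-1}(x^i)+b_j^{i-1},y_j^i)$. The DSG updates in the norm (3) are
$$f_i=\Big(1-\frac1i\Big)f_{i-1}-\frac{\bar\alpha^i}{\nu i}\hat k_i(x^i,\cdot),\tag{4}$$
$$b^i=a+\Big(1-\frac1i\Big)(b^{i-1}-a)-\frac{4\kappa}{\nu i}\alpha^i.\tag{5}$$
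The added penalty biases the solution. We reduce this bias by recomputing the anchor between stages.

### B. RDSGOR Algorithm

Fix any point $x_0\in\mathcal X$. Let $B=\kappa M/\nu$, where $M$ is the Lipschitz constant of the loss.

**Algorithm 1: RDSGOR Train**

1. Stage $0$: set $\hat f=0$ and $\hat b=\mathrm{Calibrate}(0,1)$.
2. For each stage $s=1,2,\dots$:
   - Set $n=2^s$, $a=\hat b$, $f_0=0$, and $b^0=a$.
   - For $i=1,\dots,n$, draw a new example, compute $\alpha^i$, draw $m$ new features, and apply (4) and (5).
   - Set $(\hat f,\hat b)=(f_n,\mathrm{Calibrate}(f_n,n))$.

**Algorithm 2: Calibrate$(f,n)$**

1. Draw $n$ new examples. Append $(x_0,1)$ and $(x_0,r+1)$ as examples $n+1$ and $n+2$.
2. For each $j$, return a point within $B/n$ of a minimizer $\tilde a_j$ of $b\mapsto\sum_{i=1}^{n+2}l(f(x^i)+b,y_j^i)$.

After $t$ examples in total, we use the pair $(\hat f,\hat b)$ from the last completed stage. Stages $0,\dots,s$ consume $2^{s+2}-3$ examples, so this stage has $t/8<n\le t$. The prediction $\hat F_j(x)$ is $\hat f(x)+\hat b_j$ clipped to $[-D,D]$, where $D$ is specified below.

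*Remark 1:* All scores satisfy $|f_i(x)|\le B$. Under Assumption 1, the two appended examples ensure that $\tilde a_j$ exists and is $O(n)$ for a fixed loss and $B$, so bisection takes $O(\log n)$ steps. With $m=1$ and seeded features, RDSGOR stores $O(t+r)$ numbers and evaluates $O(t)$ features per example, as DSG does. It also evaluates $O(r\log t)$ loss derivatives per example on average.

## V. THEORETICAL GUARANTEES

We first analyze general losses and then obtain the sharp rate for the logistic loss. The proofs are in the appendices. We assume the following throughout.

*Assumption 1:* The functions $l(\cdot,\pm1)$ are convex, nonnegative, and $M$-Lipschitz, and $l(u,1)+l(u,-1)\to\infty$ as $|u|\to\infty$.

*Assumption 2:* $\phi_\omega(x)^2\le\kappa$ for all $\omega$ and $x$.

*Assumption 3:* $P(y=1)\ge\pi$ and $P(y=r+1)\ge\pi$ for a number $\pi\in(0,1/3]$.

Let $L$ be the Lipschitz constant of $l'$, with $L=\infty$ allowed. Define
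$$\rho_n=\min\Big\{\frac{\kappa L}{\nu mn},\frac1{\sqrt{mn}}\Big\},\qquad\eta_n^2=\frac1n+\rho_n,$$
with $\rho_n=0$ if $m=\infty$. Both $n\rho_n$ and $n\eta_n^2$ are nondecreasing. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes absolute constants, and $c_\pi,C_\pi$ denote positive constants that depend only on $\pi$.

Within a stage, let $h_i=-(\nu i)^{-1}\sum_{\ell\le i}\bar\alpha^\ell k(x^\ell,\cdot)$ and $h_0=0$. For stage $s\ge1$, put $\Delta_s=\sqrt\kappa\|h_{2^s}-f^*\|_{\mathcal H}$. Put $\Delta_0=\sqrt\kappa\|f^*\|_{\mathcal H}$, which is at most $B$ by (2). At the end of stage $s\ge1$,
$$|f_n(x)-f^*(x)|\le|f_n(x)-h_n(x)|+\Delta_s.\tag{6}$$
The next three lemmas treat the random features, the calibration, and the random data.

**Lemma 1:** For all $x$, $i\ge1$, and $p\ge2$, we have $\|f_i(x)-h_i(x)\|_p\le2B\sqrt{p/(mi)}$.

**Lemma 2:** Let $a$ be the thresholds returned by stage $s$. There are random variables $\Gamma_s\ge0$ and $b^\circ\in\mathbb R^r$, determined by stages $0,\dots,s$, with the following properties:

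1) $\|\Gamma_s\|_p\le C\sqrt p\,\eta_{2^s}$ for all $p\ge2$;
2) $|a_j-b_j^\circ|\le\Delta_s+B\Gamma_s$ for all $j$;
3) for each $j$, either $b_j^\circ=b_j^*$ or $|G_j(b_j^\circ)|\le M\Gamma_s$.

**Lemma 3:** For $s\ge1$ and $p\ge2$, we have $\|\Delta_s\|_p\le\frac12\|\Delta_{s-1}\|_p+CB\sqrt p\,\eta_{2^s}$.

*Remark 2:* The anchor may be far from $b^*$, so we compare the iterates with $(f^*,b^\circ)$ instead. Moving a threshold changes all of its loss derivatives in the same direction. A small derivative in the thresholds therefore implies a small change in the functional gradient, however far the thresholds have moved.

**Theorem 1 (Convergence Without Curvature):** For each $t\ge1$ there is a random variable $\Lambda\ge0$ such that, for all $p\ge2$ and $x$,
$$\|\Lambda\|_p\le C\sqrt p\,\eta_t,\qquad\|\hat f(x)-f^*(x)\|_p\le CB\sqrt p\,\eta_t,$$
and almost surely $\max_j\operatorname{dist}(\hat b_j,I_j(M\Lambda))\le B\Lambda$.

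**Corollary 1 (Local Curvature):** Let $J\subseteq\{1,\dots,r\}$ and $\mu>0$. Suppose that $|g|\ge\mu\min\{|b-b_j^*|,1\}$ for all $j\in J$, $b\in\mathbb R$, and $g\in\partial\Phi_j(b)$. If $D\ge\max_{j\in J}|F_j^*(x)|$, then
$$\mathbb E\max_{j\in J}|\hat F_j(x)-F_j^*(x)|^2\le C\Big(B+\frac M\mu\Big)^2\eta_t^2+CD^2e^{-\mu^2/(CM^2\eta_t^2)}.$$

We now specialize to $l(u,y)=\log(1+e^{-yu})$, for which $M=1$, $L=1/4$, and $B=\kappa/\nu$. Let $\sigma(z)=1/(1+e^{-z})$ and $\psi(z)=z\sigma(-z)$. The maximum of $\psi$ is $w=0.2784\ldots$, attained at $z_0=1+w$. Define
$$S_0=\sqrt{w(1-\pi)(1-1/r)B},\qquad q=\min\{1,r/B\},$$
$$\Psi_t=\log^2\big(1+e^{S_0}\sqrt{q/t}\big).$$
The sharp rate comes from a tradeoff among the size of the solution, the curvature at a threshold, and the gradient noise there. These are
$$S=\sqrt\kappa\|f^*\|_{\mathcal H},\qquad\mu_j=\mathbb E\sigma'(F_j^*(x)),\qquad V_j=\mathbb E(\alpha_j^*)^2.$$
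For $r\ge2$ we have $S_0^2\ge wB/3$. We may therefore fix an absolute constant $B_0\ge5$ such that $B^7\le e^{S_0/8}$ whenever $r\ge2$ and $B\ge B_0$.

**Lemma 4:** For the logistic loss and every $j$, the following hold.

1) $S\le\sqrt B$, $\ |b_j^*|\le S+\log(1/\pi)$, and $\mu_j\ge\frac\pi2e^{-S}$.
2) $S^2\le S_0^2+2B\sqrt{\mu_j}-\frac B{2r}\mathbb E\max\{0,-y_jF_j^*(x)\}$.
3) If $r\ge2$, $B\ge B_0$, and $\mu_j\le e^{-S_0/4}$, then $e^{2S}(V_j+1/B)\le Cqe^{2S_0}$.

Our main results are the next two theorems.

**Theorem 2 (Convergence in Expectation):** Use the logistic loss with $B\ge1$, any $m\ge1$, and $D=2\sqrt B+\log(1/\pi)$. If $r\ge2$, then for all $t\ge1$, $x$, and $j$,
$$\mathbb E|\hat F_j(x)-F_j^*(x)|^2\le C_\pi\Psi_t\le C_\pi\frac{qe^{2S_0}}t.$$
If $r=1$, the left side is at most $C_\pi B^7/t$.

**Theorem 3 (Matching Lower Bound):** Use the logistic loss, $\mathcal X=[-1,1]$, and $\phi_\omega(x)=\sqrt\kappa\,x$. Let $B\ge1$, $r\ge2$, $t\ge1$, and $x\in\mathcal X$. For every estimator $\tilde F$ based on $t$ examples, there is a distribution satisfying Assumption 3 for which
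$$\mathbb E|\tilde F-F_r^*(x)|^2\ge c_\pi\Psi_t.$$

*Remark 3:* Theorem 3 allows exact kernels, randomization, and unlimited computation. Thus one pass with one feature per iteration is minimax optimal under Assumptions 2 and 3. For $t\ge qe^{2S_0}$, the minimax error is of order $qe^{2S_0}/t$. The algorithm uses $\pi$ only in the clipping level.

## VI. COMPARISON AND ANALYSIS

### A. Comparison With DSGOR

Global strong convexity is incompatible with a bounded loss derivative, so the assumption of [1] can only be read locally. Under that reading, the threshold steps $\theta/i^{3/2}$ used in [1, Appendix C] do not ensure convergence. They are summable, so the thresholds stay in a bounded set that does not depend on $P$. The same is true of the predecision values. Now take a single input point, $r=1$, the logistic loss, and $P(y=2)=\sigma(c)$. The objective is strongly convex on every bounded set and $F_1^*=c$, which is out of reach for large $c$. Our proofs use no result from [1].

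Suppose that $R$ is $\nu$-strongly convex within unit distance of its minimizer, in the norm $(\|f\|_{\mathcal H}^2+\|b\|_2^2)^{1/2}$. Then Corollary 1 applies with $\mu=r\nu$. For fixed $\kappa,M,L$ and $m=1$, its leading term is $O(\nu^{-3}/t)$ as $\nu\to0$, and it bounds the maximum error over all thresholds. The bound stated in [1] is of order $\nu^{-4}/t$ and concerns one threshold. By Theorem 3, no polynomial in $1/\nu$ is possible for $r\ge2$ once the curvature assumption is dropped.

### B. Scope of the Results

The exponential factor affects the decision values but not the average fitted probabilities. For the logistic loss, monotonicity gives $\mathbb E_x|\sigma(f^*(x)+b)-\sigma(F_j^*(x))|=|G_j(b)|$. In the setting of Theorem 2, Theorem 1 then shows that $\max_j\mathbb E_x|\sigma(\hat F_j(x))-\sigma(F_j^*(x))|$ has mean square $O(B^3/t)$.

Our optimality claim is for the logistic loss and is a worst case over kernels. We have not optimized the constants or the power of $B$ for $r=1$. For the hinge loss, Theorem 1 has $\eta_t^2=O(1/t)$ when $m\ge t$, but only $\eta_t^2=O(t^{-1/2})$ when $m=1$.

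## VII. CONCLUSION

Alternating anchored DSG stages with 1-D threshold fits removes the need for strong convexity in kernel OR. For the logistic loss with at least three ranks, the resulting error is minimax optimal jointly in the sample size, the regularization parameter, and the number of thresholds. The rate also reveals an exponential separation between OR and binary classification.

## APPENDIX A: PROOF OF LEMMA 1

We use a standard martingale smoothness inequality (cf. [19]). If $X,Y$ are bounded and Hilbert-valued, $\mathbb E[Y|X]=0$, and $p\ge2$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{7}$$
To verify it, assume $\|X\|_p>0$ and let $g(z)=\mathbb E\|X+zY\|^p$. This function is convex with $g'(0)=0$, so it is positive. Hölder's inequality gives $g''\le p(p-1)g^{1-2/p}\|Y\|_p^2$. Hence $(g^{2/p})''\le2(p-1)\|Y\|_p^2$, and two integrations give (7).

The features of an iteration are drawn after its vector $\alpha^\ell$ is computed. Thus $f_i(x)-h_i(x)$ is a sum of $mi$ martingale differences, each bounded by $2B/(mi)$. Iterating (7) proves the lemma. ∎

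We record two facts for later use. Let $Q(\varepsilon)=\min\{L\varepsilon^2/4,2M|\varepsilon|\}$, read as $2M|\varepsilon|$ if $L=\infty$. For $x$ fixed, or independent of the run up to iteration $i$, Lemma 1 gives
$$\|Q(f_i(x)-h_i(x))\|_{p/2}\le4pMB\rho_i.\tag{8}$$
Also, for $\alpha\in\partial l(u+\varepsilon,y)$ and $\alpha'\in\partial l(u',y)$,
$$(\alpha-\alpha')(u-u')\ge\frac{(\alpha-\alpha')^2}L-|\alpha-\alpha'||\varepsilon|\ge-Q(\varepsilon).\tag{9}$$
The first step uses monotonicity and the Lipschitz bound on $l'$. The second uses either minimization over $|\alpha-\alpha'|$ or the bound $|\alpha-\alpha'|\le2M$.

## APPENDIX B: PROOF OF LEMMA 2

Let $n=2^s$, and let $f,h$ be the final iterates of the stage, with $f=h=0$ if $s=0$. In this proof, $(x^i,y^i)$ denotes the calibration sample.

Let $U$ be the supremum, over products of two intervals, of the absolute difference between the empirical and true probabilities of the pair $(f^*(x),y)$. The Kiefer–Wolfowitz inequality [20] states that the uniform error of a bivariate empirical distribution function exceeds $z/\sqrt n$ with probability at most $Ce^{-z^2/C}$. Since $U$ is at most four times that error, $\|U\|_p\le C\sqrt{p/n}$.

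By monotonicity, each set $\{(u,y):l'(u+c,y_j)>z\}$ is a disjoint union of two such products. Integrating over $z\in[-M,M]$ yields
$$\sup_{j,c}\Big|\frac1n\sum_{i\le n}l'(f^*(x^i)+c,y_j^i)-G_j(c)\Big|\le4MU.\tag{10}$$
Define
$$Q_i=Q(f(x^i)-h(x^i)),\qquad\zeta=\frac1n+\Big(\frac{\sum_{i\le n}Q_i}{nMB}\Big)^{1/2},\qquad\Gamma_s=3\zeta+4U.$$
Property 1 follows from (8).

Fix $j$. By optimality of $\tilde a_j$, there are $\beta_i\in\partial l(f(x^i)+\tilde a_j,y_j^i)$ with $\sum_{i\le n+2}\beta_i=0$. Hence $|n^{-1}\sum_{i\le n}\beta_i|\le2M/n$.

Put $c_\pm=a_j\pm(\Delta_s+B\Gamma_s)$. Since $|a_j-\tilde a_j|\le B/n$, we have $f^*(x^i)+c_+\ge h(x^i)+\tilde a_j+B\zeta$. Then (9) gives
$$l'(f^*(x^i)+c_+,y_j^i)\ge\beta_i-\frac{Q_i}{B\zeta}.$$
Averaging and using (10), we obtain $G_j(c_+)\ge-2M/n-M\zeta-4MU\ge-M\Gamma_s$. Symmetrically, $G_j(c_-)\le M\Gamma_s$.

Let $b_j^\circ$ be the projection of $b_j^*$ onto $[c_-,c_+]$, so that property 2 holds. If $b_j^\circ=c_+<b_j^*$, then $G_j(c_+)\le0$. If $b_j^\circ=c_->b_j^*$, then $G_j(c_-)\ge0$. This proves property 3. ∎

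## APPENDIX C: PROOF OF LEMMA 3

Let $n=2^s$, and take $a,b^\circ$ from Lemma 2 for stage $s-1$. Define $A(x,\alpha)=(\bar\alpha k(x,\cdot)/\nu,\,4\kappa\alpha/\nu)$. In the norm (3),
$$\langle A(x,\alpha),(g,c)\rangle=\frac\kappa{\nu r}\sum_j\alpha_j(g(x)+c_j),\tag{11}$$
and $\|A(x,\alpha)\|^2\le5B^2$ whenever $\max_j|\alpha_j|\le M$.

Set $\alpha_j^\circ=\alpha_j^*$ if $b_j^\circ=b_j^*$, and $\alpha_j^\circ(x,y)=l'(f^*(x)+b_j^\circ,y_j)$ otherwise. As a function of $(x,y)$, the difference $\alpha_j^\circ-\alpha_j^*$ has constant sign. By (2) and Lemma 2,
$$\mathbb E_{x,y}|\alpha_j^\circ-\alpha_j^*|=|\mathbb E_{x,y}\alpha_j^\circ|\le M\Gamma_{s-1}.$$
Using (2) again, let
$$W=\mathbb E_{x,y}A(x,\alpha^\circ)+(f^*,b^\circ-a)=\mathbb E_{x,y}A(x,\alpha^\circ-\alpha^*)+(0,b^\circ-a).$$
It follows that
$$\|W\|\le\sqrt5B\Gamma_{s-1}+\tfrac12(\Delta_{s-1}+B\Gamma_{s-1}).\tag{12}$$

Let $\mathbb E_{i-1}$ condition on everything before iteration $i$. Define
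$$Z_i=i(h_i-f^*,b^i-b^\circ),\qquad T_i=\mathbb E_{i-1}A(x^i,\alpha^i-\alpha^\circ(x^i,y^i)),$$
$$\xi_i=A(x^i,\alpha^i)-\mathbb E_{i-1}A(x^i,\alpha^i).$$
The updates give $Z_0=0$ and $Z_i=Z_{i-1}-T_i-\xi_i-W$, where $\|T_i\|^2\le20B^2$ and $\|\xi_i\|^2\le20B^2$. By (9) and (11),
$$\langle Z_{i-1},T_i\rangle\ge-(i-1)\frac\kappa\nu\,\mathbb E_{i-1}Q(f_{i-1}(x^i)-h_{i-1}(x^i)).$$
By (8), the right side has $L^{p/2}$ norm at most $4pB^2n\rho_n$. Expanding the square gives
$$\|Z_{i-1}-T_i\|_p^2\le\|Z_{i-1}\|_p^2+8pB^2n\rho_n+20B^2.$$
Apply (7) to $\xi_i$ and the triangle inequality to $W$. With $K=20pB^2n\eta_n^2$, we get
$$\|Z_i\|_p\le\sqrt{\|Z_{i-1}\|_p^2+K}+\|W\|_p.$$
Induction yields $\|Z_i\|_p\le\sqrt{iK}+i\|W\|_p$. Since $\Delta_s\le\|Z_n\|/n$,
$$\|\Delta_s\|_p\le\sqrt{20p}\,B\eta_n+\|W\|_p.$$
The lemma follows from (12), Lemma 2, and $\eta_{n/2}\le\sqrt2\eta_n$. ∎

## APPENDIX D: PROOFS OF THEOREM 1 AND COROLLARY 1

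Let $v_s=\|\Delta_s\|_p/(B\sqrt p\,\eta_{2^s})$. Then $v_0\le1$, and Lemma 3 gives $v_s\le v_{s-1}/\sqrt2+C$. So $v_s$ is bounded by an absolute constant. The last completed stage satisfies $\eta_{2^s}\le\sqrt8\eta_t$. Theorem 1 now follows from (6) and Lemmas 1 and 2, with $\Lambda=\Delta_s/B+\Gamma_s$.

For the corollary, suppose first that $M\Lambda<\mu$. For $j\in J$, every point of $I_j(M\Lambda)$ is then within $M\Lambda/\mu$ of $b_j^*$. Hence $|\hat b_j-b_j^*|\le(B+M/\mu)\Lambda$, and clipping does not increase the error. Otherwise, the error is at most $2D$. The moment bounds on $\Lambda$ give $\Pr(M\Lambda\ge\mu)\le Ce^{-\mu^2/(CM^2\eta_t^2)}$. ∎

## APPENDIX E: PROOF OF LEMMA 4

Write $F_j$ for $F_j^*(x)$. Here $\alpha_j^*=\sigma(F_j)-\mathbb I[y>j]=-y_j\sigma(-y_jF_j)$. The first condition in (2), and the inner product of the second with $f^*$, give
$$\mathbb E\sigma(F_j)=P(y>j)\in[\pi,1-\pi],\qquad S^2=\frac Br\sum_{i=1}^r\mathbb E\psi(y_iF_i).\tag{13}$$

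*Part 1:* By (13), $S^2\le wB\le B$. Suppose that $b_j^*\ge0$; the other case is symmetric. Since $|f^*(x)|\le S$, we have $\sigma(b_j^*-S)\le1-\pi$, which gives the bound on $b_j^*$. Also $F_j\ge-S$, so
$$\mu_j=\mathbb E[\sigma(F_j)\sigma(-F_j)]\ge\sigma(-S)\pi\ge\tfrac\pi2e^{-S}.$$

*Part 2:* From $\sigma'(z)\ge e^{-|z|}/4$ we get
$$\psi(z)\le|z|e^{-|z|}\le\tfrac2ee^{-|z|/2}\le\tfrac32\sqrt{\sigma'(z)}.$$
Moreover, $\psi(z)\le z/2$ for $z<0$. Therefore
$$\mathbb E\psi(y_jF_j)\le\tfrac32\sqrt{\mu_j}-\tfrac12\mathbb E\max\{0,-y_jF_j\}.$$
Let $i\ne j$ with $b_i^*\ge b_j^*$. On $\{F_j\ge0\}$ we have $\sigma'(F_i)\le\sigma'(F_j)$. The inequality $\mathbb I[z<0]\le\sigma(-z)+2\sigma'(z)$ and (13) give $P(F_j<0)\le1-\pi+2\mu_j$. Since $\mu_j\le1/4$,
$$\mathbb E\psi(y_iF_i)\le w(1-\pi+2\mu_j)+\tfrac32\sqrt{\mu_j}\le w(1-\pi)+2\sqrt{\mu_j}.$$
The case $b_i^*<b_j^*$ is symmetric. Substituting these bounds into (13) proves part 2.

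*Part 3:* Let $\tau=P(y_jF_j<-S_0/8)$. We have $P(|F_j|\le S_0/8)\le4e^{S_0/8}\mu_j\le4e^{-S_0/8}$. Hence
$$V_j=\mathbb E\sigma(-y_jF_j)^2\le\tau+5e^{-S_0/8}\le\tau+1/B.$$
By part 2, together with $B\sqrt{\mu_j}\le1\le S_0$,
$$S\le\frac{S^2+S_0^2}{2S_0}\le S_0+1-\frac{B\tau}{32r}.$$
Thus $e^{2S}(V_j+1/B)\le e^{2S_0+2}e^{-B\tau/(16r)}(\tau+2/B)$. Finally, $\tau e^{-B\tau/(16r)}\le\min\{1,16r/B\}\le16q$ and $1/B\le q$. ∎

## APPENDIX F: PROOF OF THEOREM 2

Let $\mathcal R$ denote the mean squared error in the theorem. By Lemma 4, $|F_j^*(x)|\le D$, and $D^2\le C_\pi B$. Also $\eta_t^2\le2B/t$.

Since $|\sigma''|\le\sigma'$, we have $\Phi_j''(b)\ge\mu_je^{-|b-b_j^*|}$. Corollary 1 therefore applies with $J=\{j\}$ and $\mu=\mu_j/2$. Using $e^{-z}\le1/z$, we obtain
$$\mathcal R\le C_\pi\frac{B^3}{\mu_j^2t}.\tag{14}$$

If $r=1$, then $S_0=0$. By Lemma 4, either $\mu_1\ge1/(4B^2)$, or $S\le1$ and $\mu_1\ge\pi/(2e)$. In both cases, (14) gives $\mathcal R\le C_\pi B^7/t$.

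Now let $r\ge2$. We use $\log(1+z)\ge(\log2)\min\{1,z\}$. If $B\le B_0$, then $\Psi_t\ge1/(Ct)$, and (14) with part 1 of Lemma 4 suffices. Assume from now on that $B\ge B_0$.

If $t\le e^{S_0}$, then $e^{S_0}\sqrt{q/t}\ge e^{S_0/4}$. Hence $\Psi_t\ge S_0^2/16\ge B/C$, and the bound $\mathcal R\le4D^2$ suffices.

If $t>e^{S_0}$, then $qe^{S_0}\ge1$ gives
$$\Psi_t\ge(\log2)^2e^{S_0}/t.\tag{15}$$
When $\mu_j>e^{-S_0/4}$, (14) and (15) finish the proof.

It remains to treat $t>e^{S_0}$ and $\mu_j\le e^{-S_0/4}$. Consider the last calibration sample, which is independent of $\hat f$. Let $\varepsilon_i=\hat f(x^i)-f^*(x^i)$, and define
$$\bar\sigma(b)=\frac1{n+2}\sum_{i=1}^{n+2}\sigma(\hat f(x^i)+b),\qquad\bar z=\frac1{n+2}\sum_{i=1}^{n+2}\mathbb I[y^i>j].$$
Then $\bar\sigma(\tilde a_j)=\bar z$. Put $g=\bar\sigma(b_j^*)-\bar z$.

*Step 1 (size of $g$):* Let $\mathcal E_1=\{\max_{i\le n+2}|\varepsilon_i|\le1\}$. Theorem 1 with $p=4$ and a union bound give $\Pr(\mathcal E_1^c)\le CB^6/t$. On $\mathcal E_1$,
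$$|g|\le\Big|\frac1n\sum_{i\le n}\alpha_j^*(x^i,y^i)\Big|+\frac2n+\frac en\sum_{i\le n}\sigma'(F_j^*(x^i))|\varepsilon_i|.$$
Theorem 1 also gives $\mathbb E[\varepsilon_i^2|x^i]\le CB^3/t$. Since $t\ge B$ and $\mu_jB^4\le1$,
$$\mathbb E[g^2\mathbb I_{\mathcal E_1}]\le C\Big(\frac{V_j}t+\frac1{t^2}+\frac{\mu_jB^3}t\Big)\le C\,\frac{V_j+1/B}t.\tag{16}$$
Let $\mathcal E$ be the event that $\mathcal E_1$ holds, $|g|\le\pi/4$, and $\bar z\in[\pi/2,1-\pi/2]$. We have $\mathbb E(\bar z-P(y>j))^2\le C/t$. Together with (16), Markov's inequality gives $\Pr(\mathcal E^c)\le C_\pi B^6/t$.

*Step 2 (inverting $\bar\sigma$):* On $\mathcal E$, all calibration scores have magnitude at most $S'=S+1$. For $b\ge0$, this gives $\bar\sigma'(b)\ge\sigma(b-S')(1-\bar\sigma(b))$. For $b\le0$, it gives $\bar\sigma'(b)\ge\sigma(-b-S')\bar\sigma(b)$. In both cases,
$$\frac{d}{db}\sigma^{-1}(\bar\sigma(b))\ge\sigma(|b|-S').$$
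Let $v=|\tilde a_j-b_j^*|$ and $\Theta=|\sigma^{-1}(\bar z)-\sigma^{-1}(\bar z+g)|$. On $\mathcal E$ we have $\Theta\le8|g|/\pi\le2$. Among intervals of length $v$, the one centered at zero minimizes the integral of $\sigma(|b|-S')$. Therefore
$$\Theta\ge2\log\frac{1+e^{v/2-S'}}{1+e^{-S'}}.$$
Solving for $v$ gives
$$v\le2\log\big(1+(1+e^{S'})(e^{\Theta/2}-1)\big)\le2\log(1+C_\pi e^S|g|).$$

*Step 3 (expectation):* The function $z\mapsto\log^2(1+\sqrt z)$ is concave, because its derivative $\log(1+\sqrt z)/(\sqrt z(1+\sqrt z))$ is decreasing. Jensen's inequality, (16), and part 3 of Lemma 4 yield
$$\mathbb E[v^2\mathbb I_{\mathcal E}]\le4\log^2\big(1+C_\pi e^{S_0}\sqrt{q/t}\big)\le C_\pi\Psi_t.$$
The error is at most $|\hat f(x)-f^*(x)|+v+B/n$ on $\mathcal E$, and at most $2D$ elsewhere. Hence $\mathcal R\le C_\pi(\Psi_t+B^7/t)$, and (15) absorbs the last term. ∎

## APPENDIX G: PROOF OF THEOREM 3

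We use Le Cam's two-point method [21]. If $\chi^2(P'\|P)\le1/(2t)$, Pinsker's inequality bounds the total variation distance between the two $t$-sample laws by $1/2$. If their targets differ by $\beta$, every estimator then errs by at least $\beta/2$ with probability at least $1/4$ under one of them. Its mean squared error there is at least $\beta^2/16$.

First put all input mass at $0$ and use only ranks $1$ and $r+1$. Give rank $r+1$ probability either $1/2$ or $1/2+1/(6\sqrt t)$. The divergence is $1/(9t)$, both solutions have $f^*=0$, and their thresholds differ by at least $2/(3\sqrt t)$. Since $\Psi_t\le e^{2S_0}/t$, this proves the theorem when $B$ is below any given constant depending only on $\pi$. We may therefore assume that $B$ is sufficiently large in terms of $\pi$.

*Step 1 (the first distribution):* For a parameter $S\in[S_0-1,S_0+1]$, let
$$u_1=-S,\qquad u_2=-S+2z_0,\qquad u_3=S,\qquad x_i=u_i/S.$$
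Give $x_i$ mass $p_i$, where
$$p_3=\pi,\qquad p_1+p_2=1-\pi,\qquad(p_1-p_2)\sigma(-z_0)=\pi\sigma(z_0-2S).\tag{17}$$
The point $x_1$ always has rank $1$. The points $x_2,x_3$ have rank $r$ or $r+1$. With $\tau=\pi q/4$, set
$$P(x_2,r+1)=\tau,\qquad P(x_3,r+1)=\sum_ip_i\sigma(u_i)-\tau.\tag{18}$$
The sum in (18) is at least $\pi\sigma(S)+(1-\pi)\sigma(-S)\ge\pi$ and at most $\pi+Ce^{-S}$. Since $\pi/(4B)\le\tau\le\pi/4$, each of the four atoms at $x_2,x_3$ has mass at least $\tau/2$ for large $B$. Also $p_1\ge(1-\pi)/2\ge\pi$. Thus $P$ satisfies Assumption 3.

*Step 2 (its minimizer):* Consider $f(x)=Sx$, for which $\sqrt\kappa\|f\|_{\mathcal H}=S$. Take $b_j=S-z_0$ for $j<r$ and $b_r=0$. Equations (17) and (18) give the threshold conditions in (2). As $\mathcal H$ is one-dimensional, the remaining condition is equivalent to the second identity in (13). Direct calculation gives
$$\mathbb E\psi(y_jF_j)=(1-\pi)w+\pi\psi(2S-z_0)\qquad(j<r),$$
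$$\mathbb E\psi(y_rF_r)=-2\tau(S-z_0)+\sum_{i=1}^2p_i\sigma(u_i)(u_3-u_i).$$
The required identity therefore reads
$$S^2=S_0^2-\frac{2B\tau}r(S-z_0)+O(BSe^{-S}).$$
The right side is continuous in $S$, the implied constant is absolute, and $B\tau/r\le1/12$. For large $B$, the left side is the smaller one at $S=S_0-1$ and the larger one at $S=S_0+1$. Choose $S$ where they are equal. Then $(f,b)$ is the minimizer under $P$.

*Step 3 (the second distribution):* For $\beta>0$, put $d_i=p_i(\sigma(u_i+\beta)-\sigma(u_i))$. Then
$$0\le d_i\le\sigma'(u_i)(e^\beta-1)\le Ce^{-S}(e^\beta-1).$$
Let $\lambda=z_0/(S-z_0)\le1$, so that $u_1=(1+\lambda)u_2-\lambda u_3$. Define
$$\delta_2=d_2+(1+\lambda)d_1,\qquad\delta_3=d_3-\lambda d_1.$$
Obtain $P'$ from $P$ by moving the signed mass $\delta_i$ from $(x_i,r)$ to $(x_i,r+1)$ for $i=2,3$. This does not affect the subproblems $j<r$. Moreover,
$$\delta_2+\delta_3=\sum_id_i\ge0,\qquad\delta_2u_2+\delta_3u_3=\sum_id_iu_i.$$
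These identities show that (2) holds under $P'$ with the same $f,b_1,\dots,b_{r-1}$ and with $b_r=\beta$. So the two values of $F_r^*(x)$ differ by exactly $\beta$. The probabilities of the extreme ranks do not decrease.

*Step 4 (choice of $\beta$):* Let $C_1$ be an absolute constant with $|\delta_i|\le C_1e^{-S}(e^\beta-1)$. Put $t'=\max\{t,1/\tau\}$ and
$$\beta=\log\Big(1+\frac{e^S}{4C_1}\sqrt{\tau/t'}\Big).$$
Then $|\delta_i|\le\frac14\sqrt{\tau/t'}\le\tau/4$. Hence $P'$ is a probability distribution, and
$$\chi^2(P'\|P)\le4\cdot\frac{\tau/(16t')}{\tau/2}\le\frac1{2t}.$$
If $t\ge1/\tau$, the inequality $\log(1+cz)\ge c\log(1+z)$ for $0<c\le1$ gives $\beta^2\ge c_\pi\Psi_t$. If $t<1/\tau$, then $\sqrt{\tau/t'}=\tau\ge\pi/(4B)$. In that case $\beta\ge S_0/2$ for large $B$, while $\Psi_t\le(S_0+1)^2$. The two-point bound completes the proof. ∎
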